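# The School Bus Problem on Trees: A 2-Approximation, and 3/2 + ε for Unlimited Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract** In the School Bus Problem, children must be brought to school by as few buses as possible. A bus has $C$ seats, and no child's ride may be longer than the direct trip by more than a given *regret*. For tree networks, Bock, Grant, Könemann and Sanità obtained the approximation factor 4, and 3 for unlimited capacity. Work of Becker and Paul lowers these factors to 3 and 2.

We give a combinatorial 2-approximation on trees for arbitrary capacity. For unlimited capacity and every fixed $\varepsilon>0$, we give a polynomial time $(3/2+\varepsilon)$-approximation on trees, which is optimal up to $\varepsilon$ unless P = NP. For every fixed capacity, we obtain a polynomial time approximation scheme on trees. All three algorithms respect the regret bound and the capacity exactly.

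**Keywords** Vehicle routing · Approximation algorithm · Regret · Trees

## 1 Introduction

The operator of a bus service wants a small fleet, while its passengers want direct rides. The *School Bus Problem* (SBP) models this conflict: it limits the detour imposed on each passenger and asks for the smallest fleet that meets the limit.

The input is a graph with edge lengths $d:E\to\mathbb Z_+$, a school $s$, a set $W$ of $n$ children located at vertices, a capacity $C$, and a regret bound $R\in\mathbb Z_+$. Each bus follows a walk ending at $s$ and is responsible for at most $C$ children. A child $c$ may travel a distance of at most $d(c,s)+R$ on its bus. We write $OPT$ for the least number of buses that can serve all children. Throughout this paper, the graph is a tree.

Bock, Grant, Könemann and Sanità [3] gave a 4-approximation for this case, and a 3-approximation when the capacity is unlimited. They also showed that it is NP-hard to tell whether two buses suffice, even on a star with unlimited capacity [3, Theorem 4 and its proof]. Hence no factor below $3/2$ is possible unless P = NP. Our aim is to narrow the gap between these bounds.

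### 1.1 Our Results

We first give a combinatorial 2-approximation for the SBP on trees with arbitrary capacity (Theorem 1). The best previous factor that we know of is 3.

For unlimited capacity, we give a $(3/2+\varepsilon)$-approximation on trees (Theorem 3). This improves on the known factor 2 and matches the hardness bound up to $\varepsilon$. The same method gives a $(1+\varepsilon)$-approximation on trees when $C$ is a constant (Theorem 4). For fixed $\varepsilon$ (and fixed $C$ in the second case), these two algorithms run in time polynomial in the binary input size, though with very large exponents.

Along the way, we note that the set-cover formulation has integrality gap at most 3 on trees, and exactly 2 for unlimited capacity (Theorem 2). The upper bounds in [3] were 4 and 3.

When $C$ is part of the input, we do not determine the best possible factor. It lies between $3/2$ and 2.

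### 1.2 Related Work

The closest work after [3] is that of Becker and Paul [1]. For unlimited capacity on trees, they give a 2-approximation, and also an algorithm that uses $OPT$ buses but allows regret $(1+\varepsilon)R$. By [3, Lemma 1], an $\alpha$-approximation for unlimited capacity yields an $(\alpha+1)$-approximation for any capacity, which gives the factor 3 above.

In general graphs, Friggstad and Swamy [6] found the first constant factor for unlimited capacity. It was later reduced to 10 by Blauth, Traub and Vygen [2] and to 4 by Zhao and Xiao [12], giving 5 with capacities.

A related problem bounds the length of a tour instead of its regret. On trees it has a 2-approximation [11], and Dufay, Mathieu and Zhou [4] obtain a factor of about $1.691+\varepsilon$ in pseudo-polynomial time.

We use several known ideas. Cutting a depth-first tour into bus routes is the basic step of [3]. Counting the vehicles that must cross an edge is a standard bound for capacitated routing on trees [7]. Decompositions of a tree into clusters, and the distinction between routes that end in a cluster and routes that pass through it, appear in [1, 4, 10]. Small subtrees are reassigned among routes in [1], and the forest rounding that we use for this purpose goes back to Lenstra, Shmoys and Tardos [9]. Linear grouping is due to Fernandez de la Vega and Lueker [5] and was applied to partial tours in [8, 10].

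## 2 Preliminaries

We root the tree at $s$. The word *child* always means a passenger, and the lower neighbours of a vertex are its *successors*. After deleting subtrees without children and inserting edges of length zero, we may assume that the children are exactly the leaves, that every vertex has at most two successors, and that $s$ has exactly one. Regrets in a tree with integer lengths are even, so $R=0$ is equivalent to $R=1$. We may therefore assume $R>0$ and scale the lengths so that $R=2$. Unlimited capacity is denoted by $C=\infty$.

Let $P(v)$ be the edge set of the path from $s$ to $v$, and let $h(v)=d(P(v))$ be the *depth* of $v$. Let $W_e$ be the set of children below an edge $e$. For nonempty $S\subseteq W$, put $T(S)=\bigcup_{c\in S}P(c)$ and define the *detour*

$$\rho(S)=d(T(S))-\max_{c\in S}h(c)=\min_{v}\,d\bigl(T(S)\setminus P(v)\bigr),$$

where $v$ ranges over all vertices. The second expression shows that $\rho$ is monotone.

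**Proposition 1** *One bus can serve $S$ if and only if $|S|\le C$ and $\rho(S)\le1$.*

*Proof* A walk from $c\in S$ to $s$ that visits $S$ uses each edge of $P(c)$ at least once and each other edge of $T(S)$ at least twice, and some walk attains these numbers. Its regret for $c$ is $2(d(T(S))-h(c))$, which is smallest for a deepest $c$. By the triangle inequality, later children have no larger regret. □

We call such a set *feasible*, or simply a *bus*. A *solution* is a partition of $W$ into buses. Nonempty subsets of buses are buses.

In a sequence $v_1,\dots,v_m$ of children, the *step* to $v_i$ is the edge set $P(v_i)\setminus P(v_{i-1})$. Let $\lambda_i$ be its length. Every edge of $T(\{v_i,\dots,v_j\})$ lies in $P(v_i)$ or in one of the steps to $v_{i+1},\dots,v_j$. Hence

$$\rho(\{v_i,\dots,v_j\})\le\lambda_{i+1}+\dots+\lambda_j. \tag{1}$$

To *cut the sequence at threshold $\tau$*, we scan it and start a new part whenever the total length of the steps inside the current part would exceed $\tau$. Every part then has detour at most $\tau$.

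Number the children $c_1,\dots,c_n$ by a depth-first search that always descends first towards a deepest leaf. An *interval* is a set of consecutive children, possibly empty. Each $W_e$ is an interval whose first child has maximum depth in it. We write $a_S$ for the first of the deepest children of a set $S$.

The step to $c_i$ in this order is the *leg* of $c_i$. It consists of the edges $e$ for which $c_i$ is the first child of $W_e$. Define weights $\omega(c_1)=1$ and $\omega(c_i)=\min\{1,\lambda_i\}$ for $i\ge2$. The parts obtained by cutting $c_1,\dots,c_n$ at threshold $\tau$ are the *$\tau$-blocks*.

**Lemma 1** *Every bus has weight at most 2. For $0<\tau\le1$, the number of $\tau$-blocks is at most $\omega(W)/\tau\le 2\,OPT/\tau$.*

*Proof* Let $S$ be a bus and $c\in S\setminus\{a_S\}$. Then $c\ne c_1$. If the leg of $c$ shared an edge with $P(a_S)$, then $c$ would precede $a_S$ and be at least as deep, which is impossible. As legs are disjoint, $\omega(S)\le1+d(T(S)\setminus P(a_S))\le2$.

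Charge the first block to $c_1$. Charge each later block to its own first child and to all children of the previous block except the first. These sets are disjoint, and each has weight at least $\tau$. □

A *run* of a partition of a set of children is a maximal nonempty interval contained in one part.

**Lemma 2** *Let $S$ be a part of a partition, with $\rho(S)\le j+1$ for an integer $j\ge0$. Then $S$ can be split into at most $j+1$ sets of detour at most 1, creating at most $4j$ new runs.*

*Proof* Reorder $W$ as follows. Begin with $a_S$, climb to the root, and list the children of each subtree hanging off this path in their original order. Every prefix of the new order is a union of two intervals of the original order.

Restrict the new order to $S$. Its steps contain each edge of $T(S)\setminus P(a_S)$ once and contain no other edge, so their total length is $\rho(S)$. Cut at threshold 1. Each cut uses up more than one unit of step length, so there are at most $j$ cuts. Each cut separates a prefix and thus creates at most four runs. □

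Finally, let $M\subseteq W$ be nonempty. Cutting $T(M)$ at its branching vertices gives $2|M|-1$ downward paths, the *segments* of $M$. The remaining edges form subtrees that hang from interior vertices of segments. We call them the *branches* of those segments. The children in any consecutive sequence of branches of a segment have the form $W_e\setminus W_{e'}$ for two edges $e,e'$ of the segment. So they form two intervals, and neither contains a member of $M$.

## 3 SBP on Trees with Arbitrary Capacity

We present the 2-approximation and then turn briefly to the set-cover formulation.

### 3.1 A 2-Approximation

**Theorem 1** *The SBP on trees with arbitrary capacity has a polynomial time 2-approximation.*

We may assume $C\le n$. The algorithm builds *lines*, which are sequences of buses, and rests on two observations:

- If a line opens a new bus only when the regret bound forces it to, then its additional buses can be charged to the length of its steps.
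- If a line stops only when one of its buses is full, then few lines are charged for the same edge.

We start with a lower bound. Put $t_e=\lceil|W_e|/C\rceil$. For a set $A\subseteq W$ of *origins*, let

$$\Lambda(A)=|A|+\sum_e d(e)\max\{0,\;t_e-|A\cap W_e|\}.$$

**Proposition 2** *In polynomial time, one can find $A\subseteq W$ with $|A|\ge n/C$ and $\Lambda(A)\le2\,OPT$.*

*Proof* Let $A^*$ consist of the children $a_S$ for the buses $S$ of an optimal solution. Then $|A^*|=OPT\ge n/C$. At least $t_e$ of these buses have $e\in T(S)$, and exactly $|A^*\cap W_e|$ have $e\in P(a_S)$. Hence $\Lambda(A^*)\le OPT+\sum_S\rho(S)\le2\,OPT$.

We minimize $\Lambda$ subject to $|A|\ge n/C$ by dynamic programming. For each edge $e$ and each $j\le|W_e|$, store the least contribution of $e$ and the edges below it to the sum, given that $|A\cap W_e|=j$. To compute it, try all ways of dividing $j$ between the at most two edges directly below $e$, and add $d(e)\max\{0,t_e-j\}$. □

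A line is *finished* when its last bus has $C$ children.

**Algorithm 1**

1. Compute $A$ by Proposition 2. For each $a\in A$, create a line with origin $a$ and the single bus $\{a\}$. All other children are unassigned.
2. Process the non-leaf vertices $v$ bottom-up. At $v$, consider the lines with origin below $v$ one at a time. While the current line is unfinished and there is an unassigned child below $v$:
   - (a) Let $c$ be the first such child in the order $c_1,\dots,c_n$, and let $S$ be the last bus of the line.
   - (b) If $\rho(S\cup\{c\})\le1$, add $c$ to $S$. Otherwise append the new bus $\{c\}$ to the line.
3. Output the buses of all lines.

Every bus produced is feasible. If a child were unassigned after the root has been processed, all lines would be finished. They would then hold at least $|A|C\ge n$ children, a contradiction. So the output is a solution.

List the children of a line in the order in which it receives them. Call the steps of this sequence *charged* up to and including the step to the first child of its final bus. A line with only one bus has no charged steps. By (1), the steps from the first child of one bus to the first child of the next have total length greater than 1. Therefore the number of buses is at most

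$$|A|+\sum_e d(e)\gamma_e, \tag{2}$$

where $\gamma_e$ is the number of charged steps, over all lines, that contain $e$.

**Proposition 3** *For every edge $e$, we have $\gamma_e\le\max\{0,\;t_e-|A\cap W_e|\}$.*

*Proof* A step contains $e$ exactly when it goes from a child outside $W_e$ to a child in $W_e$. We then say that the line *enters* $W_e$. Assume $\gamma_e\ge1$, and let $u$ be the lower end of $e$.

Consider the moment just after $u$ is processed, or just after step 1 if $u$ is a leaf. Until then, children of $W_e$ have gone only to lines with origin in $W_e$, and these lines have received no other children. So no line has entered $W_e$ yet. Since one will, some child of $W_e$ is still unassigned. Hence all $|A\cap W_e|$ lines with origin in $W_e$ are finished, and each has a full bus inside $W_e$.

Now consider a line that enters $W_e$. This happens at a proper ancestor of $u$. As $W_e$ is an interval, the line keeps receiving children of $W_e$ until it is finished or none is left. Thus no line enters twice, and every entering line, except possibly the last one to enter, finishes without leaving $W_e$. If the entering step of such a line is charged, its final bus begins with that step or later. This bus is then full and lies inside $W_e$.

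So at least $\gamma_e-1$ of the lines with a charged entry have a full bus inside $W_e$, and the remaining one has at least one child there. Consequently

$$|W_e|\ge(|A\cap W_e|+\gamma_e-1)\,C+1,$$

which gives $|A\cap W_e|+\gamma_e\le t_e$. □

By Proposition 3, the bound (2) is at most $\Lambda(A)\le2\,OPT$. This proves Theorem 1.

### 3.2 Integrality Gap

The set-cover relaxation of [3] has a variable $x_S\ge0$ for each feasible set $S$. It minimizes $\sum_Sx_S$ subject to $\sum_{S\ni c}x_S\ge1$ for every child $c$. Let $OPT_f$ be its value. The weight $\omega$ combines the two distance-based lower bounds of [3] into one dual solution, which gives a sharper estimate.

**Theorem 2** *On trees, the set-cover formulation has integrality gap at most 3. For unlimited capacity, the supremum of the gap is exactly 2.*

*Proof* Cut each 1-block into as few intervals of at most $C$ children as possible. We call the resulting intervals $B_1,\dots,B_N$, from left to right, the *base solution*. By Lemma 1, $N\le\omega(W)+n/C$, where $n/\infty=0$.

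Every feasible set has weight at most 2 and size at most $C$. Hence $\omega(W)\le2\,OPT_f$ and $n/C\le OPT_f$, and both upper bounds follow. The stars in [3, Sect. 3.2] have unlimited capacity and gap tending to 2. □

## 4 SBP on Trees with Unlimited or Fixed Capacity

The proof for unlimited capacity has two parts. First we show that some solution with at most $\frac32OPT$ buses has only $O(OPT)$ runs. Then we show how to compete with any solution that has so few runs, at a loss of $\varepsilon\,OPT$ buses. For fixed capacity, only the second part is needed.

### 4.1 Solutions with Few Runs

**Lemma 3** *If $C=\infty$, there is a solution with at most $\frac32OPT$ buses and at most $129\,OPT$ runs.*

*Proof* Fix an optimal solution with $k$ buses. We collect the children into small parcels and redistribute the parcels among these buses.

Let $M$ consist of the first children of the $\frac16$-blocks and the children $a_S$ of the $k$ buses. By Lemma 1, $|M|\le13k$, so $M$ has fewer than $26k$ segments. The children in the branches of a segment form two intervals avoiding $M$. Each of these intervals lies in one block and omits its first child. Every edge of a branch is in the leg of a child of that branch. Hence the branches of a segment have total length at most $\frac13$.

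For a bus $S$, the tree $T(S)$ contains an initial subpath of each segment. If this subpath has at least one edge and is not the whole segment, we call it *short* when its length is at most $\frac16$, and *long* otherwise. Such subpaths avoid $P(a_S)$, because $P(a_S)$ consists of whole segments. So each bus has at most five long subpaths.

Let the *frame* $F_S$ be $T(S)\cap T(M)$ with the short subpaths of $S$ removed. It contains $P(c)$ for every $c\in S\cap M$, and in particular it contains $P(a_S)$.

*Parcels.* For each segment $\sigma$, we form the following edge sets.

- If some bus has a short subpath on $\sigma$, take one with the most edges. Together with the branches of $\sigma$ attached to its vertices, it forms the *head parcel* of $\sigma$.
- Group the other branches of $\sigma$ by the set of buses $S$ for which $T(S)$ reaches their point of attachment. Each group forms a parcel.

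Parcels are disjoint and have length at most $\frac12$, and their children partition $W\setminus M$. In the second rule, the set of buses shrinks as we descend $\sigma$, and it changes only where a long subpath ends. So there are at most $26k+26k+5k=57k$ parcels. The branches in a parcel are consecutive, so its children form two intervals.

Say that $S$ *touches* a parcel $Q$ if $T(S)\setminus F_S$ has an edge in $Q$. We claim that in this case

$$P(c)\subseteq F_S\cup Q\quad\text{for every child $c$ of }Q. \tag{3}$$

Indeed, $F_S$ contains all segments between $s$ and the segment of $Q$, which proves (3) for a head parcel. For any other parcel, $T(S)$ reaches one of its points of attachment, and hence all of them. The subpath of $S$ on this segment then extends beyond every short subpath, so it belongs to $F_S$.

*Assigning the parcels.* Every edge of a parcel lies in $T(S)\setminus F_S$ for some bus $S$. Charge its length to one such bus. This gives numbers $z(S,Q)\ge0$, positive only if $S$ touches $Q$, with

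$$\sum_S z(S,Q)=d(Q),\qquad d(F_S\setminus P(a_S))+\sum_Q z(S,Q)\le1. \tag{4}$$

Consider the bipartite graph of pairs with $z(S,Q)>0$. If it has a cycle, alternately increase and decrease $z$ along the cycle until some value vanishes. This preserves (4), so we may assume that the graph is a forest.

Give each parcel of length zero to any bus touching it, and each parcel with one neighbour in the forest to that neighbour. For each remaining parcel, choose two of its neighbours and join them by an edge. These edges form a forest $H$ on the $k$ buses, since a cycle in $H$ would give a cycle in the bipartite graph.

We give each edge of $H$, together with its parcel, to one of its ends by a standard parity argument. Root each component and visit its non-root nodes bottom-up. A node takes the edge to its parent if it holds an odd number of edges so far. Otherwise the parent takes that edge. Let $r_S$ be the final number of edges held by $S$. Only roots can have odd $r_S$. Thus a component with $j$ nodes contributes $\lceil(j-1)/2\rceil\le j/2$ to $\sum_S\lceil r_S/2\rceil$, and so

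$$\sum_S\lceil r_S/2\rceil\le k/2. \tag{5}$$

*The new solution.* Let $S'$ consist of $S\cap M$ and the children of the parcels given to $S$. The nonempty sets $S'$ partition $W$ with at most $13k+2\cdot57k=127k$ runs. By (3), $T(S')$ lies in the union of $F_S$ and the parcels given to $S$. By (4), it follows that $\rho(S')\le1+r_S/2$.

Apply Lemma 2 to each $S'$ with $j=\lceil r_S/2\rceil$. By (5), this adds at most $k/2$ sets and at most $2k$ runs. □

### 4.2 Regular Solutions

This subsection and the next prove the following statement.

**Lemma 4** *Fix a positive integer $K$ and $0<\varepsilon\le1$, and let $C$ be unlimited or a fixed constant. In polynomial time, one can compute a solution with at most $|\mathcal P|+\varepsilon\,OPT$ buses, where $\mathcal P$ is any solution with at most $K\cdot OPT$ runs.*

The algorithm does not know $\mathcal P$. Put $q=4$ if $C=\infty$ and $q=4C$ otherwise, and define the constants

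$$\eta=\frac1{\lceil78/\varepsilon\rceil},\qquad L=\frac{K+8}{\eta},\qquad g_i=\Bigl(\frac{qL}{\eta^2}\Bigr)^i\quad(0\le i\le L).$$

The base solution $B_1,\dots,B_N$ of Sect. 3.2 satisfies $OPT\le N\le3\,OPT$. We keep it as a candidate output, so we may assume $|\mathcal P|\le N$. If $N<g_L$, then $\mathcal P$ has at most $Kg_L$ runs, and we can try all such partitions in polynomial time. So assume $N\ge g_L$.

For an integer $1\le g\le N$, let $M_g$ consist of the first children of $B_1,B_{g+1},B_{2g+1},\dots$. The *$g$-cluster* of a segment of $M_g$ consists of the children in its branches, together with its lower end if that is a leaf. We ignore empty clusters. The $g$-clusters partition $W$.

**Proposition 4**

(i) *There are at most $4N/g$ $g$-clusters.*

(ii) *Each $g$-cluster is a union of two intervals and can be partitioned into at most $2g$ feasible intervals.*

(iii) *If $g$ divides $G\le N$, each $g$-cluster lies in a $G$-cluster.*

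*Proof* There are fewer than $2\lceil N/g\rceil\le4N/g$ segments, which gives (i).

A cluster is a union of two disjoint intervals in which only the first child can belong to $M_g$. Each of them meets at most $g$ base buses, which gives (ii).

For (iii), call the top edge of a segment a *gate*. The cluster of a child $c$ is determined by the lowest gate on $P(c)$. Since $M_G\subseteq M_g$, every gate of $M_G$ is a gate of $M_g$. So children with the same lowest gate of $M_g$ have the same gates of $M_G$ above them. □

Given $i<L$, put $g=g_i$ and $G=g_{i+1}$. We call the $g$-clusters *small* and the $G$-clusters *large*. A bus is *regular* if it is a union of at most $L$ intervals and meets at most $L$ small clusters, no two of them in the same large cluster. A solution is *regular* if its buses are regular and it induces a partition with at most $Lg$ runs on each small cluster.

**Lemma 5** *For some $i<L$, there is a regular solution with at most $|\mathcal P|+4\eta N$ buses.*

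*Proof* The 1-clusters consist of at most $8N$ intervals in total. The common refinement of these intervals and the runs of $\mathcal P$ has at most $(K+8)N=\eta LN$ intervals, which we call *cells*. Each cell lies in one bus and, for every $j$, in one $g_j$-cluster.

First, split each bus with $r$ cells into $\lceil r/L\rceil$ buses of at most $L$ cells each. This adds at most $\eta N$ buses.

Next, let $p_j$ be the number of pairs consisting of a current bus and a $g_j$-cluster that it meets. Then $\eta LN\ge p_0\ge\dots\ge p_L\ge0$, so $p_i-p_{i+1}\le\eta N$ for some $i<L$. Fix this $i$. Whenever a bus meets several small clusters inside one large cluster, keep one of these intersections in the bus and turn each of the others into a new bus. This adds $p_i-p_{i+1}\le\eta N$ buses and makes every bus regular.

Finally, at most $\eta N/g$ small clusters contain more than $Lg$ cells. Remove their children from all buses, and serve each such cluster by at most $2g\le Lg$ feasible intervals. This adds at most $2\eta N$ buses. Only whole cells were removed, so the resulting solution is regular. □

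We next show that the part of a regular bus inside a large cluster can be summarized by one number, once its role in the bus is known.

A *piece* is a triple $p=(X,\alpha,\beta)$, where $X$ is a feasible subset of a small cluster and $\alpha,\beta\in\{0,1\}$. Let $\sigma_p$ be the segment of the large cluster containing $X$. Let $u_p$ be its upper end if $\beta=0$, and its lower end if $\beta=1$. Define

$$\operatorname{size}(p)=d\bigl(T(X)\setminus P(u_p)\bigr)-\alpha\max_{c\in X}h(c).$$

Sizes may be negative. The *type* of $p$ consists of its large cluster, $\alpha$, $\beta$, and, if $C$ is finite, $|X|$. There are at most $q$ types per large cluster.

A regular bus $S$ has one piece for each large cluster that it meets. Here $X$ is the intersection of $S$ with the cluster. We set $\alpha=1$ exactly when $a_S\in X$, and $\beta=1$ exactly when $S\setminus X$ has a child below the lower end of the cluster's segment.

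**Lemma 6** *Replace each piece of a regular bus by a piece of the same type and no larger size. Then the union of the new pieces is feasible.*

*Proof* Let $S$ be the bus, and let $Z=\bigcup_pP(u_p)$, taken over its pieces. Then $Z\subseteq T(S)$. For a piece $p=(X,\alpha,\beta)$, the set $T(X)\setminus P(u_p)$ lies in $\sigma_p$ and its branches. So these sets are pairwise disjoint.

They are also disjoint from $Z$. Indeed, $Z$ consists of whole segments of $M_G$. It contains $\sigma_p$ only if $u_p$ is the lower end of $\sigma_p$ or another piece lies below that end. In either case $\beta=1$ and $\sigma_p\subseteq P(u_p)$. Since only the piece containing $a_S$ has $\alpha=1$, we obtain

$$\rho(S)=d(Z)+\sum_p\operatorname{size}(p).$$

Let $S'$ be the union of the new pieces $p'=(X',\alpha,\beta)$. Equal types give $u_{p'}=u_p$, so $T(S')$ is covered by $Z$ and the sets $T(X')\setminus P(u_{p'})$. The maximum depth in $S'$ is at least that in the piece with $\alpha=1$. Hence

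$$\rho(S')\le d(Z)+\sum_{p'}\operatorname{size}(p')\le\rho(S)\le1.$$

If $C$ is finite, equal types also give $|S'|=|S|\le C$. □

### 4.3 The Algorithm

A *pattern* of a small cluster $J$ is a set of pieces whose sets of children partition $J$ with at most $Lg$ runs. Let $\Pi_J$ be the set of these patterns. Since $L$ and $g$ are constants, all patterns and all regular buses can be listed in polynomial time.

We use a variable $x_S$ for each regular bus and a variable $y_\pi$ for each pattern:

$$
\begin{aligned}
\min\quad&\sum_Sx_S\\
\text{s.t.}\quad&\sum_{\pi\in\Pi_J}y_\pi=1&&\text{for each small cluster }J,\\
&\sum_{S\text{ has piece }p}x_S=\sum_{\pi\ni p}y_\pi&&\text{for each piece $p$ of a regular bus or pattern},\\
&x,y\ge0.
\end{aligned}
\tag{LP}
$$

Every regular solution gives an integral solution of (LP) of the same value. We run the following algorithm for each $i<L$ for which (LP) is feasible, and keep the best output.

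**Algorithm 2**

1. Find an optimal solution $(x,y)$ of (LP), and discard the variables of value zero. The *mass* of a piece is $\mu(p)=\sum_{\pi\ni p}y_\pi\le1$.
2. Let $m=Lg/\eta$, which is an integer. For each type, list the pieces of positive mass by non-increasing size. Cut the list into *classes*, closing a class as soon as its total mass is at least $m$.
3. Find a vertex $x'$ minimizing $\sum_Sx'_S$ over the polyhedron given by $x'\ge0$ and
$$\sum_{S\text{ has a piece in }\Gamma}x'_S=\mu(\Gamma)\quad\text{for each class }\Gamma.$$
Take $\lceil x'_S\rceil$ copies of each $S$ as *templates*. Each piece of a template is a *slot* of its class.
4. Find a vertex $y'$ of the polytope given by $y'\ge0$ and
$$\sum_{\pi\in\Pi_J}y'_\pi=1\ \text{ for each }J,\qquad\sum_\pi|\pi\cap\Gamma|\,y'_\pi=\mu(\Gamma)\ \text{ for each class }\Gamma.$$
If a small cluster has exactly one positive variable, *select* the pieces of that pattern. Serve every other small cluster by at most $2g$ feasible intervals.
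5. Give a separate bus to each selected piece in the first class of its type. Put the other selected pieces into distinct slots, each into a slot of the preceding class of its type. From each template, form a bus consisting of the selected pieces placed in its slots, if there are any.

The systems in steps 3 and 4 are feasible, since $x$ and $y$ satisfy them. For $x$, this uses that a bus has at most one piece of any type.

**Lemma 7** *Algorithm 2 outputs a solution. If (LP) has value $z\le2N$, this solution has at most $z+22\eta N$ buses.*

*Proof* Every class has mass less than $m+1$, so step 4 selects at most $m$ of its pieces. Every class other than the last of its type has mass at least $m$, so step 3 provides at least $m$ slots for it. Hence step 5 can be carried out.

A piece placed in a slot has the same type as the slot and no larger size. Apply Lemma 6 to a template, keeping the original piece in every unfilled slot. The bus formed in step 5 is a subset of the resulting feasible set, so it is feasible. Every child is served exactly once.

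Now assume $z\le2N$. Since $G=qm/\eta$, the number of types is at most $4qN/G=4\eta N/m$. The total mass is at most $Lz\le2LN$. So the number $\kappa$ of classes satisfies

$$\kappa\le\frac{2LN}{m}+\frac{4\eta N}{m}\le\frac{6\eta N}{g}.$$

The vertex $x'$ has at most $\kappa$ positive coordinates and value at most $z$, so there are at most $z+\kappa$ templates. The number of positive coordinates of $y'$ exceeds the number of small clusters by at most $\kappa$. Thus at most $\kappa$ small clusters have more than one positive variable, and they need at most $2g\kappa$ buses. The first classes need at most $m$ buses per type, or $4\eta N$ in all. The total is at most

$$z+3g\kappa+4\eta N\le z+22\eta N.$$

□

*Proof of Lemma 4* For the index $i$ of Lemma 5, (LP) has value $z\le|\mathcal P|+4\eta N\le2N$. By Lemma 7, the output has at most

$$|\mathcal P|+26\eta N\le|\mathcal P|+78\eta\,OPT\le|\mathcal P|+\varepsilon\,OPT$$

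buses. All the linear programs have polynomial size, and lengths are only added, subtracted and compared. So the running time is polynomial in the binary input size. □

**Theorem 3** *For every fixed $\varepsilon>0$, the SBP on trees with unlimited capacity has a polynomial time $(3/2+\varepsilon)$-approximation.*

*Proof* Apply Lemma 4 with $K=129$, taking for $\mathcal P$ the solution of Lemma 3. □

**Theorem 4** *For every fixed capacity $C$ and every fixed $\varepsilon>0$, the SBP on trees has a polynomial time $(1+\varepsilon)$-approximation.*

*Proof* An optimal solution has at most $n\le C\cdot OPT$ runs. Apply Lemma 4 with $K=C$. □
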